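# Two Dual Variables Force the Exponent 3/2 in Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mean-squared smoothness, variance-reduced methods solve nonconvex-PL minimax problems with $O(\kappa^{3/2}\epsilon^{-3})$ samples. The known matching lower bounds need a dual dimension that grows with $1/\epsilon$, although many applications have only a few dual variables. We prove that two dual variables already force the exponent $3/2$. For every $\alpha>0$, all large $\kappa$ and all sufficiently small $\epsilon$, any randomized algorithm that evaluates each fresh sample at two points needs $\kappa^{3/2-\alpha}\epsilon^{-3}$ samples. The hard instances are strongly concave in a planar dual variable and have a high-dimensional primal variable. Two is the smallest such dimension: with a scalar dual variable, $\kappa^{1/2+o(1)}\epsilon^{-3}$ samples suffice for small $\epsilon$.

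## 1 Introduction

We study the number of samples needed to find a stationary solution of

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y),\qquad f(x,y)=\mathbb E[f(x,y;\xi)],\tag{1}$$

where $f$ is nonconvex in $x$ and satisfies the Polyak–Łojasiewicz (PL) condition in $y$, with condition number $\kappa$.

Our starting point is *Doubly Smoothed Decentralized Stochastic Minimax Optimization Algorithm* [1]. For $K$ workers and spectral gap $1-\lambda$, it reports an iteration complexity of $O(\kappa^{3/2}/(K(1-\lambda)^2\epsilon^3))$. The factor $\kappa^{3/2}$ is necessary for zero-respecting algorithms when both dimensions grow with $1/\epsilon$ [2, 3]. However, the experiments in [1] have just one and ten dual variables, and those lower bounds say nothing about a fixed $d_2$. This raises a question:

*How small must the dual dimension be before the exponent $3/2$ can be improved?*

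A lower bound in the plane faces two obstacles.

**Challenge-1: How can information be hidden in two dimensions?** The exponent $3/2$ comes from dual slopes of size $\epsilon/\sqrt\kappa$, which are expensive to measure. With a small dual space, an algorithm can ignore them and search that space directly. Shrinking the target does not prevent this. A query hits a planar target of radius $r$ with probability about $r^2$, but mean-squared smoothness makes the target $r^{-2}$ times cheaper to detect.

**Challenge-2: How can the same region be used many times?** To make exhaustive search expensive, we fill the plane with overlapping decoy problems at many scales. The decoys must have the same distribution as the real problem. They must also create no stationary point, not even a saddle.

Our contributions are as follows.

- We construct a recursive family of decoys and prove that **the exponent $3/2$ cannot be lowered for any $d_2\ge2$**. The bound covers all randomized algorithms with two-point sample access. It requires large $\kappa$, quasi-polynomially small $\epsilon$, and large $d_1$.
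- As a complement, we show that the exponent is at most $1/2$ when $d_2=1$ and $\epsilon$ is small. The threshold is therefore exactly two.

Table 1: Sample complexity, showing only $\kappa$ and $\epsilon$. The bounds in [2, 3] allow a wider range of $\epsilon$ than ours and have no loss $\kappa^{\alpha}$.

| Result | Type | Dual dimension | Samples |
|---|---|---|---|
| Smoothed²-DSGDAM [1] | upper bound | any | $O(\kappa^{3/2}\epsilon^{-3})$ |
| [2, 3] | lower bound, zero-respecting | grows with $1/\epsilon$ | $\Omega(\kappa^{3/2}\epsilon^{-3})$ |
| Theorem 4.2 | lower bound, randomized | 2 | $\kappa^{3/2-\alpha}\epsilon^{-3}$ |
| Theorem 4.5 | upper bound | 1 | $\kappa^{1/2+o(1)}\epsilon^{-3}$ |

## 2 Related Works

### 2.1 Stochastic Minimax Optimization

Luo et al. [4] obtained $O(\kappa^3\epsilon^{-3})$ samples under strong concavity. Yang et al. [5] analyzed smoothing under the PL condition, and [1] combined it with variance reduction and gradient tracking. These guarantees do not improve when $d_2$ is small.

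### 2.2 Lower Bounds

Under bounded variance alone, Li et al. [6] proved $\Omega(\kappa^{1/3}\epsilon^{-4})$, which was raised to $\Omega(\kappa\epsilon^{-4})$ in [2, 3, 7]. The closest works are Zhang, Wu and Yang [2] and Song and Xu [3]. The former leaves general randomized algorithms and low dimensions open. We address both questions, the second for the dual dimension.

We use the quadratic lifting of [2], and the random hidden directions and Bernoulli noise of [8, 9]. Planar lower bounds for minimization with exact gradients appear in [10, 11]. Our sawtooth functions are inspired by the laminates used in convex integration.

## 3 Method

### 3.1 Problem Setup

Write $z=(x,y)$, $\Phi(x)=\max_yf(x,y)$ and $\kappa=L/\mu$.

**Assumption 3.1** (Smoothness). $\mathbb E\|\nabla f(z;\xi)-\nabla f(z';\xi)\|^2\le L^2\|z-z'\|^2$.

**Assumption 3.2** (PL condition). The maximum over $y$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$.

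**Assumption 3.3** (Variance). $\mathbb E\nabla f(z;\xi)=\nabla f(z)$ and $\mathbb E\|\nabla f(z;\xi)-\nabla f(z)\|^2\le\sigma^2$.

**Assumption 3.4** (Initialization). $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

The first three assumptions imply their counterparts in [1]. In one *call*, an algorithm chooses two points. It then receives the value and gradient of $f(\cdot;\xi)$ at both, for a fresh sample $\xi$ that cannot be queried again. This covers the estimator used in [1].

### 3.2 Recursive Decoys

We outline the construction here and define it in Appendices B and C.

The dual plane contains discs called *rooms*. Each room has $n^2$ subrooms that are smaller by a factor $R=1000n$. A *task* in a room has one secret subroom, and is finished by finishing $M$ smaller tasks there. Every wrong subroom holds $M$ decoy tasks with the same distribution.

An algorithm can learn the secret by measuring a weak slope. Alternatively, it can try a constant fraction of the subrooms. That takes about $Mn^2$ smaller tasks, each only about $R^2$ times cheaper, so it saves nothing when $M$ is a large constant. A true descent path, however, passes through only $M$ smaller tasks, each $R$ times shallower. The decoys therefore barely affect $\Delta$.

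A steep sawtooth tilts every wrong subroom and removes its stationary points. We rotate the sawtooth slightly at each level, so that finer levels cannot cancel the tilt of a coarser one.

## 4 Complexity Analysis

**Definition 4.1** ([5]). A pair $(x,y)$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla_xf(x,y)\|\le\epsilon_1$ and $\|\nabla_yf(x,y)\|\le\epsilon_2$.

**Theorem 4.2.** *For every $\alpha\in(0,1]$ there is $\kappa_\alpha$ with the following property. Let $L,\sigma,\Delta>0$, $\kappa\ge\kappa_\alpha$ and*

$$0<\epsilon\le\kappa^{-\ln\kappa}\min\{\sigma,L\Delta/\sigma\}.$$

*There are a finite $d_1$ and a distribution over instances with $d_2=2$ that satisfy Assumptions 3.1–3.4 and are $\mu$-strongly concave in $y$. On this distribution, every randomized algorithm making at most*

$$\kappa^{3/2-\alpha}\,L\Delta\sigma\,\epsilon^{-3}\tag{2}$$

*calls returns, with probability at least $0.9$, a point $x$ for which no pair $(x,y)$ is $(\epsilon,\epsilon/\sqrt\kappa)$-stationary. In that event, $\|\nabla\Phi(x)\|>\epsilon$.*

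**Corollary 4.3.** *The same conclusion holds for every $d_2\ge2$, and for $K$ workers on any network whose total number of calls is at most (2).*

*Proof.* Add $-\mu\|y'\|^2$ for the extra dual coordinates $y'$, and give every worker the same instance. One algorithm can then simulate the whole network. ∎

**Remark 4.4.** Our instances satisfy $\nabla_xf(0,0)=0$. Shift $f$ so that $\inf\Phi=0$. With zero initialization and $\gamma_1=\gamma_2=2L$, the initial potential of [1] is then $\mathcal P_0\le2\Phi(0)-f(0,0)\le2\Delta$. So the comparison with [1] hides no power of $\kappa$ in the initialization.

**Theorem 4.5.** *Let $d_2=1$ and $\kappa\ge4$, and suppose Assumptions 3.1–3.4 hold with known positive constants. For all $\epsilon$ below a threshold depending only on these constants, there is an algorithm that makes*

$$\sqrt\kappa\;e^{O(\sqrt{\ln\kappa})}\,L\Delta\sigma\,\epsilon^{-3}$$

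*calls and, with probability at least $0.9$, returns a point with $\|\nabla\Phi(x)\|\le\|\nabla_xf\|+\kappa|\nabla_yf|\le\epsilon$.*

Appendices A–D prove Theorem 4.2, and Appendix E proves Theorem 4.5.

## 5 Conclusion

At high accuracy, the exponent $3/2$ in [1] can be improved for a scalar dual variable and for no larger dual dimension. We have not removed the loss $\kappa^\alpha$ in the plane, or extended that bound to $\epsilon$ polynomially small in $\kappa$. The dependence on the spectral gap is not addressed.

## References

[1] Anonymous. Doubly smoothed decentralized stochastic minimax optimization algorithm. Manuscript.

[2] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[3] J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.

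[4] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS 2020.

[5] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS 2022.

[6] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS 2021.

[7] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[9] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[10] S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

[11] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT 2020.

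[12] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML 2016.

[13] M. Nouiehed et al. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS 2019.

[14] S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.

[15] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML 2021.

## A The Structure of the Proof for Theorem 4.2

Appendix B builds one level of the dual landscape. Appendix C assembles the levels and excludes early stationary points. Appendix D adds the noise and bounds what an algorithm learns.

Replacing $f(z)$ by $L\sigma^{-2}f(\sigma z/L)$ replaces $(\epsilon,\Delta)$ by $(\epsilon/\sigma,L\Delta/\sigma^2)$. **All appendices therefore take $L=\sigma=1$ and $\mu=1/\kappa$.** In Appendices A–D, constants in $O(\cdot)$ depend only on $\alpha$, and $\kappa$ is large in terms of $\alpha$. Set

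$$\ell=\lceil3/\alpha\rceil,\quad M=24\cdot10^6,\quad Q=M^\ell,$$
$$q=\sqrt{\kappa/8},\quad n=\lceil q^{1/\ell}\rceil,\quad R=1000n,\quad D=\lceil4\log_2q\rceil.$$

Fix smooth even functions $\omega$ and $\chi$. The function $\omega$ is convex, vanishes on $[-1,1]$, and has slope $1$ on $[2,\infty)$. The function $\chi$ is nonincreasing on $[0,\infty)$, equals $1$ on $[0,6]$, and vanishes on $[7,\infty)$.

Also fix four smooth nonincreasing functions $[0,\infty)\to[0,1]$, each equal to $1$ on $[0,0.1]$:

| Function | Requirements | Vanishes from |
|---|---|---|
| $\phi$ | $\phi'\ge-1$; $\phi'\le-0.1$ on $[0.5,3]$; $\phi(3)\ge1/2$ | $4$ |
| $\mathrm{on}$ | equals $1$ on $[0,0.2]$; $\mathrm{on}'\ge-20$ | $0.3$ |
| $\mathrm{snap}$ | $\mathrm{snap}'\le-1$ on $[0.2,0.3]$ | $0.4$ |
| $\mathrm{pull}$ | $\mathrm{pull}'\le-0.1$ on $[0.2,4]$ | $5$ |

## B One Level of the Landscape

Use coordinates $(a,b)$. For $i,j\in[n]$, *subroom* $(i,j)$ is the closed disc of radius $4$ centered at $(20i,20j)$, and $i$ is its *column*. A function is a *bowl* on such a disc if:

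- its gradient vanishes within distance $1$ of the center;
- its radial derivative is nonnegative, and is at least $1$ at distances from $3$ to $4$.

For a parameter $B$ and each *rank* $t\in[Q]$, set

$$g_t=8^{Q+1-t},\qquad\tau_t=(Q+1-t)B,\qquad\beta_t=-40n+4t.$$

Choose the following smooth functions, with first two derivatives $O(1)$.

- The tooth $\Gamma_t\ge0$ is supported on $[-6+(t-1)/Q,\,9]$. It has $0\le\Gamma_t'\le1$ on $(-\infty,7]$ and $\Gamma_t'=1$ on $[-6+t/Q,\,7]$.
- The staircase $\pi$ has $0\le\pi'\le2$ and $|\pi(a)-a|\le2$. It equals $20i$ on $[20i-1,20i+1]$ for $i\in[n]$. Its slope is at least $1$ at distance at least $2$ from all these column centers.

Let $\zeta(b)=\chi(b/(5n))$ and $\psi(a,b)=\chi(7\|(a,b)\|/R)$, and define

$$C_i(a,b)=(1-\zeta(b))\,\omega(a-20i)+\zeta(b)\,|\pi(a)-20i|,$$
$$\lambda_{t,j}(b)=\omega(b-20j)-\omega(b-\beta_t)-(20j-\beta_t).$$

The function $C_i$ is smooth because $\pi$ is flat near $20i$. We have $\lambda_{t,j}\le0$, with equality for $b\le\beta_t-2$. Finally, set

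$$P_t=\underbrace{g_t\,\omega(b-\beta_t)}_{\text{valley}}+\underbrace{\tau_t\,\zeta(b)\sum_{i=1}^n\Gamma_t(a-20i)}_{\text{sawtooth}},$$

$$S_{t,(i,j)}=\underbrace{g_tC_i}_{\text{cone}}+\underbrace{g_t\,\chi(a-20i)\lambda_{t,j}(b)}_{\text{canyon}}\ \underbrace{-\ \tau_t\,\Gamma_t(a-20i)\chi(a-20i)\chi(b-20j)}_{\text{notch}}.$$

**Lemma B.1.** *There is $G_0\ge4Q$, depending only on $Q$ and the fixed profiles, such that the following holds if $B\ge G_0$ and $n\ge G_0B$. Let $t\le Q'\le Q$, let $\theta_t,\dots,\theta_{Q'}$ be subrooms in distinct columns, and put*

$$F=\psi\cdot\Big(P_t+\sum_{m=t}^{Q'}S_{m,\theta_m}\Big).$$

1. *$|F|\le G_0R$. At every point, $\partial_aF\ge-G_0$ or $|\partial_bF|\le G_0$.*
2. *On each subroom other than $\theta_t$, $\partial_aF\ge B-G_0$ and $|\partial_bF|\le G_0$.*
3. *On $\theta_t$, $F$ is a bowl and $\|\nabla F\|\le G_0$.*
4. *For $\Lambda\ge20G_0$, the gradient of $F-\Lambda R\,\phi(\|\cdot\|/R)$ has norm at least $1$ at every point of norm at most $R$ outside $\theta_t$.*
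5. *The values, gradients and Hessians of $\psi P_t$ and $\psi S_{m,\theta_m}$ are $O(R)$.*

*Proof.* Part 5 and the bound on $|F|$ follow from the definitions, since $\tau_t$ and $\lambda_{t,j}$ are $O(n)$.

Write $\theta_m=(i_m,j_m)$ and $\theta_t=(i,j)$, and call the ranks $m>t$ *later*. We have $\sum_{m>t}g_m\le g_t/7$, and the cones contribute at most $3g_1$ to $|\partial_aF|$. The two expressions mixed in $C_i$ differ by at most $4$, and $\zeta'=O(1/n)$. For large $G_0$, the terms containing $\zeta'$ therefore contribute at most $1$ to $|\partial_bF|$.

First consider the square $[-50n,50n]^2$, where $\psi=\phi(\|\cdot\|/R)=1$.

*Case 1: $|a-20i|\le6$.* Later canyons and notches vanish. The valley and the remaining canyon sum to $g_t\omega(b-20j)$ plus a constant. The $b$-derivative of the notch is zero or has the sign of $b-20j$. Hence $|\partial_bF|\ge g_t-1$ if $|b-20j|\ge2$.

If $|b-20j|\le6$, the notch cancels the sawtooth, so

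$$\nabla F=\Big(\pi'(a)\sum_{m\ge t}g_m\operatorname{sign}(a-20i_m),\ \ g_t\omega'(b-20j)\Big).$$

For $a\ne20i$, the sum has the sign of $a-20i$ and modulus at least $6g_t/7$. This proves part 3. It also gives $\|\nabla F\|\ge1$ unless both offsets are below $2$, in which case the point lies in $\theta_t$.

*Case 2: $6\le|a-20i|\le7$.* The cones contribute at least $5g_t/7$ to $\operatorname{sign}(a-20i)\,\partial_aF$, and the canyon contributes a nonnegative amount. To the left of the center, the sawtooth and notch vanish. To the right, their combined $a$-derivative is nonnegative, because $\Gamma_t'=1$, $\chi'\le0$ and $\zeta(b)\ge\chi(b-20j)$. So $|\partial_aF|\ge1$.

*Case 3: $|a-20i|\ge7$.* Notch $m$ is supported in the rectangle

$$J_m=\{-6+(m-1)/Q\le a-20i_m\le7,\ |b-20j_m|\le7\}.$$

There are three possibilities.

- The point is in $J_m$ for some $m>t$. The $a$-derivative of the sawtooth is $\tau_t$, that of the notch is at least $-\tau_m$, and that of the canyon is nonnegative. Thus $\partial_aF\ge B-3g_1\ge1$.
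- It is in no such rectangle, and $|b-\beta_t|\ge2$. Then $|\partial_bF|\ge g_t-2g_t/7-1\ge1$.
- We have $|b-\beta_t|\le2$. Here $\zeta$ and all later canyons vanish, so $|\partial_aF|\ge6g_t/7$.

This proves part 4 inside the square. Outside it, let $c$ be the coordinate of larger modulus. Before multiplication by $\psi$, the outward partial derivative in $c$ lies in $[g_t,3g_1]$. At norms up to $R/2$ we have $\psi=1$, and the $\phi$ term can only increase that derivative. At norms in $[R/2,R]$ we have $|\partial_cF|\le G_0$, while the $\phi$ term contributes at least $\Lambda/(10\sqrt2)\ge G_0+1$. Part 4 follows.

On $J_t$, the sawtooth and notch together have nonnegative $a$-derivative, as does the canyon. So $\partial_aF\ge-3g_1$ on every $J_m$ with $m\ge t$. Off these rectangles, $|\partial_bF|\le G_0$. This proves part 1.

On a subroom, every $\chi$ factor is constant and every tooth in its column has slope $1$. If the subroom is not $\theta_t$, the sawtooth and notches have total slope $\tau_t$ or $\tau_t-\tau_m$ with $m>t$. Both are at least $B$, which proves part 2. ∎

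From now on, fix

$$A=200G_0,\qquad G=2G_0+A(1+2M),\qquad B=20DG.$$

Since $B=O(\ln\kappa)$ and $n$ grows as a power of $\kappa$, the lemma applies.

## C The Recursive Function

### C.1 Terminologies

**Rooms.** Let $T\ge1$ be an integer and $r_k=R^{-k}$. The rooms of level $0$ are the closed discs of radius $4$ centered at $(20s,0)$, for $s\in[T]$. A room of level $k$ with center $c$ has radius $4r_k$ and coordinates

$$(a,b)=O_k(y-c)/r_{k+1},$$

where $O_k$ is rotation by the angle $(k+1)/(D+1)$. For $k<D$, its subrooms are rooms of level $k+1$. They lie within $r_k/10$ of $c$.

**Visits and tasks.** Level-0 room $s$ has one *visit*, also denoted $s$. A visit $v$ of level $k<D$ has $M$ *tasks* $(v,1),\dots,(v,M)$, which share its room and level. A task $\nu$ has a child visit $(\nu,\theta)$ for each subroom $\theta$. Visits of level $D$ are *leaves*.

**Secrets.** Level-$k$ tasks form a *group* if they have the same room and the same ancestor task at level $k-\ell$. The second condition is void for $k<\ell$. A group has at most $Q$ members, which we rank lexicographically by the task numbers along their ancestry.

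Each task $\nu$ receives a secret subroom $\theta_\nu$. Within a group, the secrets are uniform subject to having distinct columns. Different groups are independent.

For $\nu$ of rank $t$, take $\psi S_{t,\theta_\nu}$ and the function $F$ of Lemma B.1 built from the secrets of its group. Write them in the room's coordinates and multiply by $r_{k+1}$. Call the results $S_\nu(y)$ and $F_\nu(y)$.

**Latches.** Every task and leaf has a *latch*. There are also $T$ further latches of level $0$, called *doors*. A latch $\nu$ of level $k$ has a primal block $u_\nu\in\mathbb R^{d_0}$ and an independent uniform unit vector $e_\nu$, its *key*. Put

$$d_\nu=\|qu_\nu/r_k-e_\nu\|,\qquad\Omega_\nu=r_k\big(\|qu_\nu/r_k\|-2\big)_+^2.$$

Write $\mathrm{on}_\nu=\mathrm{on}(d_\nu)$, and similarly for $\mathrm{snap}_\nu$ and $\mathrm{pull}_\nu$. Let $\mathrm{fin}_v=\mathrm{on}_v$ for a leaf, and $\mathrm{fin}_v=\prod_{t=1}^M\mathrm{on}_{v,t}$ for any other visit. The selection weights

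$$c_{v,t}=(1-\mathrm{on}_{v,t})\prod_{m<t}\mathrm{on}_{v,m}\quad(t<M),\qquad c_{v,M}=\prod_{m<M}\mathrm{on}_{v,m}$$

are nonnegative and sum to $1$.

**The function.** Let $\phi_v(y)=\phi(\|y-c\|/r_k)$, where $c$ and $k$ are the center and level of the room of $v$. For a leaf, set $U_v=-Ar_D\phi_v\,\mathrm{pull}_v$. For any other visit, with $\nu$ ranging over its tasks, set

$$U_v=\sum_\nu c_\nu\Big(F_\nu+\sum_\theta U_{(\nu,\theta)}\Big)-Ar_k\phi_v\Big(1+\sum_\nu\big(\mathrm{snap}_\nu+\mathrm{fin}_{(\nu,\theta_\nu)}\mathrm{pull}_\nu\big)\Big).\tag{3}$$

Let $\Pi_s(y)=B\omega(y_1-20s)+2\omega(y_2)$. Index the doors by $s$, with $\mathrm{on}_0=1$ and $\mathrm{on}_{T+1}=0$, and define

$$\begin{aligned}h(u,y)={}&\Pi_1+\sum_\nu\Omega_\nu+\sum_{s=1}^T\big[\mathrm{on}_s(\Pi_{s+1}-\Pi_s)+(1-\mathrm{on}_s)U_s\big]\\&-500B\sum_{s=1}^T\big[\mathrm{snap}_s+(\mathrm{on}_{s+1}+\mathrm{on}_{s-1}\mathrm{fin}_s)\,\mathrm{pull}_s\big].\end{aligned}\tag{4}$$

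Subrooms are disjoint and $R\ge G$. Induction from the leaves therefore gives, at level $k$,

$$\Big|F_\nu+\sum_\theta U_{(\nu,\theta)}\Big|\le2G_0r_k,\qquad|U_v|\le Gr_k.\tag{5}$$

### C.2 Function Properties

**Lemma C.1.** *If $\|\nabla_uh\|<q$ and $\|\nabla_yh\|<1$, then $\mathrm{on}_T=1$.*

*Proof.* **Step 1: a test for latches.** For a level-$k$ latch, differentiate along the ray leaving its key, with $d=d_\nu$ as the parameter. The hypothesis gives $\partial_dh<r_k$.

The term $\Omega_\nu$ has nonnegative derivative, and its derivative is at least $r_k$ when $d\ge4$. Every other occurrence of the latch is nondecreasing in $d$, except in the selection weights and in the first bracket of (4). These exceptional occurrences vary only for $d\in[0.2,0.3]$, and leaves have none.

Call the latch *pulled* if the coefficient of $-\mathrm{pull}_\nu$ in $h$ is at least $10r_k$. We conclude:

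(∗) A pulled latch has $\mathrm{on}_\nu=1$, provided it is a leaf or $d_\nu\notin[0.2,0.3]$.

**Step 2: doors.** If a door had $d\in[0.2,0.3]$, then $\partial_dh\ge500B-20(20B+G)\ge1$. So every door has $\mathrm{on}_s\in\{0,1\}$. By (∗), if door $s+1$ is on, then so is door $s$.

Suppose door $T$ is off. Then exactly the doors $1,\dots,s-1$ are on, for some $s\le T$. The terms in $\Pi$ sum to $\Pi_s$, and $U_1,\dots,U_{s-1}$ are switched off. Since $\|\nabla\Pi_s\|\ge1$ outside room $s$, the point $y$ lies in a level-0 room $s'\ge s$.

**Step 3: the selected path.** Let $k$ be the deepest level of a room containing $y$. Start at visit $s'$, whose function has coefficient $1$ in $h$.

Suppose a level-$j$ visit has coefficient $1$, with $j<D$, and $y$ is within $r_j$ of its center. If one of its task latches had $d\in[0.2,0.3]$, then (5) would give

$$\partial_dh\ge(A/2-20\cdot4G_0)r_j\ge r_j.$$

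Thus exactly one of its tasks, say $\nu_j$, has selection weight $1$. If $j<k$, continue to the child visit whose room contains $y$.

This gives $\nabla_yh=V_{-1}+V_0+\dots+V_k$. Here $V_{-1}=\nabla\Pi_s$. For $0\le j<D$, $V_j$ is the gradient of $F_{\nu_j}-\Lambda_jr_j\phi_v$, with $A\le\Lambda_j\le A(1+2M)$. The $F$ term is absent if $y$ is farther than $r_j$ from the center. At a leaf there is only a $\phi_v$ term, with $0\le\Lambda_D\le A$. For $j<k$, the $\phi_v$ term is constant near $y$.

**Step 4: every room on the path is correct.** Call the level-0 room *wrong* if $s'>s$. Call the level-$(j+1)$ room wrong if it is not $\theta_{\nu_j}$.

Suppose the level-$(j+1)$ room is wrong. In the frame $O_j$, the first coordinate of $V_j$ is at least $B-G_0$, and the second has modulus at most $G_0$. This includes $j=-1$, for which $O_{-1}=I$. Passing to the frame $O_k$ rotates this vector by an angle in $[1/(D+1),1]$. In that frame, *both* coordinates are at least

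$$\frac{B-G_0}{2D+2}-G_0\ge3G.$$

If the level-$(j+1)$ room is correct, then $V_j$ is the gradient of a bowl and vanishes unless $j=k-1$. When some room is wrong, such a remaining term has norm at most $G_0$.

By Lemma B.1(1), one coordinate of $V_k$ is at least $-G$. A wrong room would therefore make that coordinate of $\nabla_yh$ at least $G$. So all rooms on the path are correct.

**Step 5: the contradiction.** If $y$ were at least $3r_k$ from the center of its deepest room, the bowl would give a radial derivative of at least $1$. If $k<D$, the $\phi_v$ term excludes distances in $[r_k,3r_k]$, and Lemma B.1(4) excludes smaller ones. Hence $k=D$ and $\phi_v(y)\ge1/2$ at the leaf.

The leaf is pulled, so it is on. The selected parent task is then pulled, so it is on too. A selected task can be on only if it is task $M$ and all its predecessors are on. Its visit therefore has $\mathrm{fin}=1$.

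Repeating this up the path gives $\mathrm{fin}_s=1$. Door $s$ is then pulled but off, which contradicts (∗). ∎

## D Proof of Theorem 4.2

### D.1 The Stochastic Instance

Let $W_\nu$ be the product of the selection weights of a task $\nu$ and its ancestor tasks. For a visit $v$, let $W_v$ be the weight of its parent task, or $1$ at level $0$. For a level-$k$ task, let $\bar W_\nu$ be the weight of its ancestor task at level $k-\ell$, or $1$ if $k<\ell$. The weights in the group of $\nu$ sum to $\bar W_\nu$. Define

$$Z_k=\sum_{\nu\text{ of level }k}\bar W_\nu S_\nu\quad(k<D),\qquad Z_D=\sum_{\text{leaves }v}W_vU_v.$$

Set $\delta=3\epsilon/q$ and $T=\lfloor\Delta/(4000B\delta)\rfloor$. Let $\xi_0,\dots,\xi_D$ be independent Bernoulli variables with means

$$p_k=2^k\delta^2R^5/r_k^2\quad(k<D),\qquad p_D=2^D\delta^2Rq^4/r_D^2.$$

With $x=(w,u)$ and $w\in\mathbb R^2$, the instance is

$$f(x,y;\xi)=\delta h(u,y)-\mu\|y-qw\|^2+\delta\sum_{k=0}^D\Big(\frac{\xi_k}{p_k}-1\Big)Z_k(u,y).\tag{6}$$

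Since $\ell\ge3$, we have $R^D\le\kappa^{(\ln\kappa)/2+O(1)}$. The assumption on $\epsilon$ thus makes $\delta R^D$ smaller than any fixed negative power of $\kappa$. In particular $p_k\le1$. It also gives $T\ge1$.

**Lemma D.1.** *The instance satisfies Assumptions 3.1–3.4, is $\mu$-strongly concave in $y$, and has $\nabla_xf(0,0)=0$. Every $(\epsilon,\epsilon/\sqrt\kappa)$-stationary pair has $\mathrm{on}_T=1$.*

*Proof.* **Derivative bounds.** For the tasks in any one room of level $j$,

$$\sum_\nu\|\nabla^iW_\nu\|=O\big((q/r_j)^i\big),\qquad i=0,1,2.\tag{7}$$

To see this, call the sums $E_j^{(i)}$. The selection weights sum to $1$, so $E_j^{(0)}=1$, and the product rule gives

$$E_j^{(1)}\le E_{j-1}^{(1)}+O(q/r_j),\qquad E_j^{(2)}\le E_{j-1}^{(2)}+O\big(E_{j-1}^{(1)}q/r_j+q^2/r_j^2\big).$$

The resulting sums are geometric, which proves (7).

Each $y$ lies in at most one room per level. By Lemma B.1(5), the value, gradient and Hessian of $S_\nu$ are $O(r_k)$, $O(R)$ and $O(R^2/r_k)$. Also $q/r_{k-\ell}\le1/r_k$, because $R^\ell\ge q$. Thus the gradient and Hessian of $Z_k$ are $O(R^2/r_k)$ for $k<D$. Those of $Z_D$ are $O(q^2/r_D)$.

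By independence, the variance and the squared mean-squared Lipschitz constant of the gradient noise are both $O(\sum_k2^{-k}/R)\le1/4$.

Expanding (3) and using (7) bounds the gradient and Hessian of $U_s$ by $O(q^2R^{D+2})$. In the last sum of (4), each latch interacts with $O(1)$ others. Each $\Pi_{s+1}-\Pi_s$ is bounded by $20B$, and at any $y$ at most two of them have nonzero derivatives. Each $\Omega_\nu$ acts on its own block and has a $2q^2/r_k$-Lipschitz gradient.

Hence $\delta\nabla h$ is Lipschitz with constant $O(\delta q^2R^{D+2})\le\mu$, independently of $T$ and $d_0$. It follows that $f$ is $\mu$-strongly concave in $y$, and $\nabla f$ is Lipschitz with constant $\mu+2\mu(1+q^2)\le1/2$. Assumptions 3.1–3.3 follow.

**Initialization.** At the origin, every $d_\nu$ equals $1$ and $y$ is outside all rooms. So $\nabla_xf=0$, $h\le20B$ and $\|\nabla_yh\|=B$ there. By (4) and (5), $h(0)-\inf h\le2000BT$.

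Since $\Phi(x)\ge\delta h(u,qw)$, we get $f(0,0)-\inf\Phi\le\Delta/2$. Strong concavity gives $\Phi(0)-f(0,0)\le\delta^2B^2/(2\mu)\le\Delta/2$.

**Stationarity.** We have $\delta\nabla_yh=\nabla_yf+\nabla_wf/q$ and $\delta\nabla_uh=\nabla_uf$. A stationary pair therefore has $\|\nabla_yh\|\le2/3$ and $\|\nabla_uh\|\le q/3$. Apply Lemma C.1. ∎

### D.2 An Ideal Oracle

We introduce a referee who marks tasks and leaves as *solved*. Initially none is solved.

- A task or leaf is *live* if neither it nor any ancestor task is solved.
- A visit is *complete* if all its tasks are solved, or if it is a solved leaf.
- A live task or leaf of level $k$ is *reachable* if each ancestor task of level at most $k-\ell$ is the first unsolved task of its visit.

Each room has at most $Q$ reachable tasks or leaves. The referee handles a call as follows.

1. Announce $\xi$. Simultaneously for all $k$ with $\xi_k=1$, mark every reachable level-$k$ task or leaf whose room contains a queried $y$.
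2. While some live task $\nu$ has a complete, untested child visit $(\nu,\theta)$, *test* the first such visit in a fixed order. That is, announce whether $\theta=\theta_\nu$, and mark $\nu$ if so.
3. Reveal the secrets and keys of all tasks and leaves that are not live. Reveal the key of door $s$ if visits $1,\dots,s$ are complete.
4. Answer from (6), replacing $\mathrm{on}$ and $\mathrm{snap}$ by zero for every key that was unrevealed before the call.

**Lemma D.2.** *The answer is determined by the queries and the announcements in steps 1–3.*

*Proof.* We check every remaining occurrence of an unrevealed secret or key.

Let $\nu$ be a task that is still live. Its latch, its ancestors' latches and its door have all been replaced by zero. Every later member of its group has one of these latches as a factor of its weight. So the weights of the members up to $\nu$ sum to $\bar W_\nu$.

The coefficient of $S_\nu$ in (6) is therefore $\delta(\xi_k/p_k)\bar W_\nu$. Since $\nu$ was not marked in step 1, either $\xi_k=0$, or the queried $y$ is outside its room, or $\nu$ was not reachable. In the last case $\bar W_\nu\equiv0$. The term thus vanishes near the query. The same argument applies to a live leaf $v$, for which $U_v$ has coefficient $\delta(\xi_D/p_D)W_v$.

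The product $\mathrm{fin}_{(\nu,\theta_\nu)}\mathrm{pull}_\nu$ vanishes, because step 2 ensures that $(\nu,\theta_\nu)$ is incomplete.

Finally, if door $s$ is unrevealed, then $\mathrm{on}_{s+1}$ is zero, and so is either $\mathrm{on}_{s-1}$ or $\mathrm{fin}_s$. Hence $\mathrm{pull}_s$ does not appear. ∎

**Lemma D.3.** *After $N$ calls, the expected number of complete level-0 visits is $O(N\delta^2R^5)$.*

*Proof.* Let $X_k$ count the solved tasks or leaves of level $k$, and let $Y_k$ count the complete visits. Then $Y_k\le X_k/M$ for $k<D$, and $Y_D=X_D$. Step 1 contributes at most $2NQp_k$ to $\mathbb EX_k$.

Consider a test of a live task $\nu$. Condition on the history and on all other secrets. By Lemma D.2, $\theta_\nu$ is uniform over the untested subrooms in columns unused by the rest of its group. Since $Q\le n/4$, each of the first $n^2/2$ tests of $\nu$ succeeds with probability at most $4/n^2$.

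There are at most $Y_{k+1}$ tests at level $k$. At most $2Y_{k+1}/n^2$ tasks receive more than $n^2/2$ of them. Therefore

$$\mathbb EX_k\le2NQp_k+\frac6{n^2}\mathbb EY_{k+1}\qquad(k<D).$$

Our constants satisfy $12R^2/(Mn^2)=1/2$ and $2^{-D}q^4\le1$. Iterating gives

$$\mathbb EY_0\le2NQ\sum_{k=0}^D\Big(\frac6{Mn^2}\Big)^kp_k\le2NQ\,\delta^2(2R^5+R).\qquad∎$$

### D.3 Completing the Proof

Let $N=\lfloor\kappa^{3/2-\alpha}\Delta\epsilon^{-3}\rfloor$. Door $T$ is revealed only if $Y_0=T$. By Markov's inequality, this has probability

$$O(N\delta^2R^5/T)=O(\kappa^{-\alpha}BR^5)=O(\kappa^{-\alpha/6}\ln\kappa)\le0.05.$$

Say that a query, or the output, *guesses* an unrevealed key if $d_\nu\le1/2$. By Lemma D.2, an unrevealed key is uniform given the history of the ideal run. A guess requires $\langle u_\nu/\|u_\nu\|,e_\nu\rangle^2\ge3/4$, which has probability at most $4/(3d_0)$.

The number of latches does not depend on $d_0$. We can therefore choose $d_0$ so that the probability of any guess is at most $0.05$.

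Until a guess occurs, the replaced functions vanish near every query, so the real and ideal runs coincide. With probability at least $0.9$, the real output thus has $\mathrm{on}_T=0$. Lemma D.1 then excludes every stationary pair $(x,y)$. Taking $y$ to be the maximizer gives $\|\nabla\Phi(x)\|>\epsilon$. ∎

## E Proof of Theorem 4.5

Notation here is independent of Appendices A–D, apart from the normalization $L=\sigma=1$. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\epsilon\to0$ with $\kappa$ and $\Delta$ fixed.

The algorithm avoids measuring weak dual slopes. It keeps two hypotheses, that descent moves $y$ to the left or to the right, and decides between them only rarely.

### E.1 Auxiliary Lemmas

Let $Y^*(x)$ be the set of maximizers. The PL condition implies

$$\Phi(x)-f(x,y)\ge\operatorname{dist}(y,Y^*(x))^2/(2\kappa)\tag{8}$$

by [12, Theorem 2]. Also, $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$, by [13, Lemma A.5]. Hence $\|\nabla\Phi-\nabla_xf\|\le\kappa|\partial_yf|$, and $\nabla\Phi$ is $2\kappa$-Lipschitz.

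For scalar $y$, a nonzero $\partial_yf$ points toward every maximizer. Otherwise $f(x,\cdot)$ would have a critical point that is not a maximizer, contrary to the PL condition.

A geometric median of means estimates the mean of a random vector of variance $v$ within $\eta$, with probability $1-\zeta$, from $O((1+v/\eta^2)\ln(2/\zeta))$ samples [14]. The next lemma combines this with binary-tree variance reduction, as in [15].

**Lemma E.1.** *Along an adaptively chosen path of length at most $l$ starting at $z^0$, each of the following can be estimated online, with uniform error $\eta$ and probability $1-\zeta$:*

1. *$\nabla f(z)-\nabla f(z^0)$, using $O((1+l/\eta)^2\ln(2/\zeta))$ calls;*
2. *$\nabla f(z)$, for $\eta\le1$, using $O((1+l)\eta^{-2}\ln(2(1+l)/\zeta))$ calls.*

*Proof.* At each odd multiple of $l2^{-k}$ in arclength, estimate the gradient increment over the preceding length $l2^{-k}$. Use accuracy $\eta2^{-k/4}/12$ and failure probability $\zeta4^{-k}$. Do this for $k=1,2,\dots$, up to the first level with $l2^{-k}\le\eta/2$.

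Each grid point is reached by at most one increment per level, with total error at most $\eta/2$. Between grid points, keep the last estimate. The cost is

$$O\Big(\sum_k\big(2^k+(l/\eta)^22^{-k/2}\big)\big(k+\ln(2/\zeta)\big)\Big),$$

which gives part 1. For part 2, restart from a direct gradient estimate after each unit of length. ∎

### E.2 Searching with Two Hypotheses

Set

$$n=\lceil\sqrt{5\log_2\kappa}\rceil,\quad a=2^n,\quad s_k=\sqrt\kappa\,(7a)^{k-n},\quad s=s_0,\quad h_k=a^k\epsilon s/8,$$
$$\eta=\frac{\epsilon}{200a7^n},\qquad\nu=\frac\epsilon{512\kappa},\qquad\omega=\epsilon^{1/4}.$$

Then $\kappa^{-O(1)}\le s\le\kappa^{-9/2}$. A *node* is a point with $|\partial_yf|\le\epsilon^{2/3}$. A point is *good* if $\|\nabla_xf\|+\kappa|\partial_yf|\le3\epsilon/4$. Divide the $y$-axis into cells of width $\omega$.

A right or left *ladder* from $z$ is a list of *rungs* $(z_0,t_0),\dots,(z_m,t_m)$ in consecutive cells in that direction, starting in the cell of $z$. The numbers $t_i$ are *labels*, and the last rung is the *tip*. The ladder is *valid* if

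$$f(z)\ge f(z_0)+t_0\ge\dots\ge f(z_m)+t_m.$$

**Lemma E.2.** *For $0\le k\le n$, there is a procedure $\mathrm{Search}_k(z)$ returning at most one ladder in each direction and a list of candidate points, with the following properties.*

1. *Tip labels are at least $h_k$, and all labels are at least $-h_k/4$. Rungs are within $s_k$ of $z$ in $x$, and within $3\sqrt\kappa s_k$ in $y$.*
2. *If $z$ is a node and all estimates are accurate, then all rungs are nodes and tips have $|\partial_yf|\le\epsilon$. Moreover, some ladder is valid or some candidate is good.*
3. *$\mathrm{Search}_n$ uses $\kappa e^{O(n)}\epsilon^{-2}$ calls and returns $\kappa^{O(1)}$ candidates. Its estimates are all accurate with probability at least $0.99$.*

*Proof.* **Base procedure.** Let $g$ estimate $\nabla f(z)$ within $\eta$. Make one run from $z$ for each $b\in\nu\mathbb Z\cap[-\epsilon/4,\epsilon/4]$. The run uses the estimate $G$ formed by adding $g+(0,b)$ to the increments of Lemma E.1(1), at accuracy $\nu/2$. For some grid value $b^*$, all runs satisfy

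$$\|G_x-\nabla_xf\|\le\epsilon/32,\qquad|G_y-\partial_yf-(b-b^*)|\le\nu.\tag{9}$$

With $l_x$ and $l_y$ the lengths travelled in each block, define the running label

$$t=-\int\langle G,dz\rangle-\frac\epsilon{32}l_x-\nu l_y-\epsilon\omega.$$

By (9), $f+t+(b-b^*)y$ is nonincreasing along the run. Each run repeats three steps.

1. *Dual phase:* while $|G_y|>2\nu$, set $y\leftarrow y+\nu\operatorname{sign}G_y$.
2. If $t\ge h_0$, stop successfully. Otherwise, if $\|G_x\|\le\epsilon/2$, record the point as a candidate and stop.
3. *Primal step:* set $x\leftarrow x-\nu G_x/\|G_x\|$.

A run is abandoned if it would violate any of these limits: $l_x\le s$; $l_y\le17\kappa s$; length at most $\omega$ per dual phase; dual displacement at most $3\sqrt\kappa s$; and $t\ge-h_0/4$.

**The run with $b=b^*$ is not abandoned.** Each dual step follows the true sign of $\partial_yf$ and raises $f$ by at least $\nu^2/2$. So the first phase has length at most $\kappa\epsilon^{4/3}/\nu\le\omega$. Later phases start with $|\partial_yf|\le4\nu$ and take at most $16\kappa$ steps. Hence $l_y\le\omega+16\kappa l_x$.

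At a primal step, $\|G_x-\nabla\Phi\|\le\epsilon/16$. So $\Phi$ drops by at least $\|G_x\|-\epsilon/8$ per unit of step length. Using $f\le\Phi$ and (9), and summing over primal steps, we get

$$t\ge\frac\nu2\sum\|G_x\|-2\epsilon\omega.\tag{10}$$

Thus $t\ge-h_0/4$. Every summand exceeds $\epsilon/2$, so the run stops with $l_x\le s/2+o(1)$.

It remains to bound the dual displacement. The first $\lceil\epsilon/\nu\rceil$ primal steps and their dual phases have total length $o(1)$. If the run continues after them, (10) shows that one of them started at a point $\bar z$ with $\|\nabla_xf(\bar z)\|\le s$.

At every later $x$, the decrease of $\Phi$ and the smoothness of $f$ give

$$\Phi(x)-f(x,\bar y)\le o(1)+s^2+s^2/2\le2s^2.$$

By (8), some maximizer is within $2\sqrt\kappa s$ of $\bar y$. Dual steps point toward it, so $|y-\bar y|\le2\sqrt\kappa s+\nu$. All limits are therefore respected. This run either succeeds or records a candidate, which is good by (9).

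**Extracting ladders.** For a successful run, list its starting point and the endpoints of its dual phases. Consecutive entries are at most one cell apart. Keep the last entry in each cell from the initial cell to the final one, together with its label. Call the result a right ladder if those two cells coincide. All phase endpoints have $|\partial_yf|\le3\nu+\epsilon/2\le\epsilon$.

Since $f+t+(b-b^*)y$ is nonincreasing, a right ladder is valid if $b\ge b^*$, and a left ladder is valid if $b\le b^*$. The initial label $-\epsilon\omega$ covers the position of the first rung within its cell.

Return the right ladder with the largest $b$ and the left ladder with the smallest $b$. If the run with $b^*$ succeeds, one of these is valid.

**Recursion.** To run $\mathrm{Search}_{k+1}(z)$, start with the ladders from $\mathrm{Search}_k(z)$ and perform $2a$ rounds, collecting all candidates. Put $e=h_k/8$.

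In each round, process each current ladder as follows. Run $\mathrm{Search}_k$ from its tip, and add the tip's label to all returned labels. Call the returned ladders *forward* and *backward*, according to their direction relative to the current ladder.

If a backward ladder exists, choose one of its rungs $(z',t')$ and a reference:

- If it has a rung in the cell of $z$, choose that rung, with reference $(z,0)$.
- Otherwise choose its tip. The reference is the current ladder's rung in the same cell.

Estimate the difference of $f+t$ between the chosen rung and the reference, by integrating an $\eta$-accurate gradient along the segment joining them. The two points share a cell, so the error is at most $3\eta s_{k+1}\le e$. The test *passes* if the estimate is at most $e$. There are three outcomes.

- It passes against a rung. Replace that rung and all later ones by $(z',t'-2e)$.
- It passes against $(z,0)$. Replace both current ladders by the output of $\mathrm{Search}_k(z')$, with labels increased by $t'-2e$, and end the round.
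- Otherwise, replace the tip by the forward ladder. If there is none, drop the current ladder.

Suppose no candidate is good. The first outcome preserves validity. The second certifies $f(z')+t'-2e\le f(z)$, so it yields a valid ladder. If a valid ladder meets the third outcome, no backward ladder is valid, because a valid one would pass. The forward ladder is then valid. So a valid ladder always survives.

Each round raises the smallest tip label by at least $h_k/2$, and no label falls below $-h_k/4$. There are at most $1+6a\le7a$ recursive calls. This proves parts 1 and 2.

**Cost.** Obtain all $\eta$-accurate gradients from one path, using Lemma E.1(2). This path visits the start of every base procedure and traverses every comparison segment. Its length at level $k$ satisfies $l_0=0$ and

$$l_{k+1}\le7al_k+O(a\sqrt\kappa s_{k+1}).$$

Thus $l_n=O(na\kappa)$, and the path costs $\kappa e^{O(n)}\epsilon^{-2}$ calls.

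There are at most $\sqrt\kappa/s$ base procedures, each with $O(\kappa)$ runs. With failure probability $\kappa^{-O(1)}$ per run, they cost

$$O\Big(\frac{\kappa^{3/2}}s\Big(\frac{\kappa s}\nu\Big)^2\ln\kappa\Big)=O(\kappa\epsilon^{-2}\ln\kappa).$$

A union bound proves part 3. ∎

### E.3 Completing the Proof

A *node test* estimates $\partial_yf$ within $\epsilon^{2/3}/4$ and accepts if the estimate has modulus at most $\epsilon^{2/3}/2$. Starting from the origin, take dual steps of length $\epsilon^{2/3}/4$ in the estimated direction until the test accepts. Each step raises $f$ by at least $\epsilon^{4/3}/32$, so we can cap their number at $O(\Delta\epsilon^{-4/3})$.

Then run $E=\lceil100\Delta/h_n\rceil$ epochs. An epoch starting at $z$ does the following.

1. Run $\mathrm{Search}_n(z)$ and apply the node test to its tips.
2. For each accepted tip $z'$, estimate $f(z')-f(z)$ with root-mean-square error at most $h_n/1000$.
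3. Move to the tip with the smallest estimate if that estimate is negative. Otherwise stay at $z$.

For step 2, average $\langle\nabla f(\cdot;\xi),z'-z\rangle$ over $J$ equally spaced points of the segment. Since $\|z'-z\|\le4\kappa$, the bias is at most $16\kappa^2/J$ and the standard deviation is at most $4\kappa/\sqrt J$. So $J=O(\kappa^2/h_n^2)=\kappa e^{O(n)}\epsilon^{-2}$ suffices.

All node tests together can be made accurate with probability $0.99$ using $o(\epsilon^{-3})$ calls. For the analysis, replace any inaccurate node estimate by the exact value. This changes the run with probability at most $0.01$ and ensures that every epoch starts at a node. The net decrease of $f$ over all epochs is then at most $2\Delta$.

Call an epoch *productive* if an accepted tip has $f(z')\le f(z)-h_n$. The expected decrease in an epoch is at least $h_n\Pr(\text{productive})-h_n/500$. Summing over epochs shows that a uniformly random epoch is productive with probability at most $0.03$.

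If an epoch is unproductive and its search estimates are accurate, it has no valid ladder. By Lemma E.2, it then has a good candidate.

Choose an epoch uniformly at random. Estimate $\|\nabla_xf\|+\kappa|\partial_yf|$ within $\epsilon/8$ at all its candidates, with probability $0.99$, and return the one with the smallest estimate. This costs $o(\epsilon^{-3})$ calls. The total failure probability is at most $0.06$, and otherwise the returned point has $\|\nabla_xf\|+\kappa|\partial_yf|\le\epsilon$.

Finally, $h_n=\epsilon\sqrt\kappa\,7^{-n}/8$, so the number of calls is

$$E\cdot\kappa e^{O(n)}\epsilon^{-2}+o(\epsilon^{-3})=\sqrt\kappa\,e^{O(\sqrt{\ln\kappa})}\Delta\epsilon^{-3}.\qquad∎$$
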